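# When Are Random Neural Min-Max Games Solvable? The Role of Curvature & Output Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an input-optimization game, each player chooses the input of a fixed neural network, and the outputs enter a convex–concave payoff. Patel and Vlatakis-Gkaragkounis suggested that such games are tractable when the networks are random, and gave a guarantee for nearly linear networks. We find the exact threshold for wide networks of any fixed depth, with unit-norm inputs and weights at the standard scale. Let $d$ and $k$ be the input and output dimensions, and let $\chi$ be an explicit curvature parameter of the architecture. For centered networks, the minimax theorem holds asymptotically for every smooth convex–concave payoff when $\sqrt{k/d}+\sqrt\chi<1$. In this range, an alternating first-order method reaches global Nash gap $\epsilon$ after $O(\log(1/\epsilon))$ passes through the networks. It needs no strong convexity and also solves monotone games with any number of players. Beyond the threshold, some regularized bilinear game has no approximate pure equilibrium. For ReLU networks this happens at every positive ratio $k/d$.

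## 1 Introduction

Von Neumann's minimax theorem needs convex strategy sets. Finding a substitute when strategies come from neural networks is part of the challenge that Daskalakis [1] set for non-concave games. The worst case is discouraging. Pure equilibria need not exist, and even first-order equilibria are PPAD-hard to compute and require exponentially many queries [2–4].

**Hidden convexity.** Many neural games have a payoff that is convex–concave in the outputs of the networks. The algorithms that exploit this structure [5–7] rely on assumptions about the networks, such as a convex set of reachable outputs or a Jacobian that is well conditioned everywhere. It has been unclear which nonlinear networks actually behave like convex strategy sets.

**Random networks.** Patel and Vlatakis-Gkaragkounis [8] took up this question for Gaussian weights. For games played over the inputs, they suggest that random instances are tractable. Their guarantee covers two-layer networks whose pre-activations vanish as the width grows, so the networks are almost linear. It also assumes that a saddle point exists. This leaves the following question.

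> *For which architectures does a convex–concave game between random networks have a pure equilibrium, and can it be found efficiently?* (★)

### 1.1 Setting and Main Contribution

Let $F$ and $G$ be independent wide random networks, and let $\mathcal L$ be a smooth convex–concave function chosen independently of their weights. We study

$$\min_{|x|=1}\ \max_{|y|=1}\ \mathcal L(F(x),G(y)).$$

As in [8], we measure a pair $(x,y)$ by its global Nash gap,

$$\max_{y'}\mathcal L(F(x),G(y'))-\min_{x'}\mathcal L(F(x'),G(y)).$$

The outputs of a wide network at $x$ and $x'$ have covariance proportional to $\xi(\langle x,x'\rangle)$, where $\xi$ depends on the architecture. Define the *aspect ratio* and the *curvature* by

$$\alpha=\lim\frac kd,\qquad \chi=\frac{\xi''(1)}{\xi'(1)}.$$

We first state the answer to (★) for centered networks, meaning $\xi(0)=0$.

**Informal Theorem** (Theorems 3.4 and 3.5). *The critical aspect ratio is $\alpha_c=(1-\sqrt\chi)_+^2$.*

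- *If both networks have $\alpha<\alpha_c$, then for each $\mathcal L$, with high probability, a pair with Nash gap at most $\epsilon$ is found in $O(\log(1/\epsilon))$ forward and backward passes.*
- *If $F$ has $\alpha>\alpha_c$ and $\chi\notin\{0,1\}$, then in some regularized bilinear game against a linear opponent, with high probability, every pair has Nash gap at least a positive constant.*

**Remarks.** The regime of [8] is the limit $\chi\to0$. For one hidden layer with activation $\psi$, no bias and standard normal pre-activations $Z$, we have $\chi=\mathbb E\psi''(Z)^2/\mathbb E\psi'(Z)^2$.

| Activation | $\mathrm{erf}(u/\sqrt2)$ | GeLU | $\sin u$ | ReLU |
|---|---|---|---|---|
| $\chi$ | $1/3$ | $0.605$ | $0.762$ | $\infty$ |
| $\alpha_c$ | $0.179$ | $0.049$ | $0.016$ | $0$ |

**A byproduct: the value of the game.** Below the threshold, the value is asymptotically that of a convex game. Each network can be replaced by a Euclidean ball of radius $\sqrt{\xi'(1)}$ with a Gaussian center.

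### 1.2 Challenges and Our Approach: From Stationarity to Global Best Responses

**Beyond the Jacobian.** At a fixed input, the Jacobian of a smooth wide network has least singular value $\sqrt{\xi'(1)}(1-\sqrt\alpha)+o(1)$ for $\alpha<1$. Conditioning at initialization therefore cannot detect the threshold. The equilibrium also lies far from the starting point, where linearization gives no information.

**Our approach.** The proof has three parts.

- **Finding a candidate.** We alternate a resolvent step in output space with a gradient step in input space. Momentum terms of message-passing type make the iteration contract at a rate that does not depend on the conditioning of $\mathcal L$.
- **Ruling out all deviations.** At the candidate, a player faces a linear payoff $\langle v,F(\cdot)\rangle$. For a direction $v$ independent of $F$, the maximizer has stability margin $(1-\sqrt\chi)^2$. But $v$ contains the opponent's reaction to $F$. We compute the conditional law of the whole network given the run, and show that this feedback lowers the margin by some $\beta\le\alpha$.
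- **Sharpness.** If $\chi<1$, a quadratic game makes $\beta$ exceed the margin, and a mixture of two inputs then beats every single input. If $\chi>1$, a single output already has distant near-maximizers, and we mix those.

Appendix A credits the tools and discusses the closest earlier results.

## 2 Preliminaries

**Latent games.** There are $N$ players. Player $i$ chooses $x_i\in\mathbb S^{d_i-1}$, produces $z_i=F_i(x_i)\in\mathbb R^{k_i}$, and pays $\ell_i(z)$. Write $V=(\nabla_{z_i}\ell_i)_{i\le N}$.

**Assumption 2.1.** The losses do not depend on the network weights. The map $V$ is monotone and $L$-Lipschitz, and $|V(0)|\le L$.

This includes convex minimization ($N=1$) and convex–concave games ($\ell_1=\mathcal L=-\ell_2$). It implies that $\ell_i$ is convex in $z_i$.

Limits are taken as all $d_i\to\infty$ with $k_i/d_i\to\alpha_i\in[0,\infty)$. The losses may vary with the dimensions, while $N$ and $L$ stay fixed. "With high probability" means with probability tending to one. Random $o(1)$ terms vanish in probability, and $a\simeq b$ means $|a-b|=o(1)$. We drop the index $i$ from formulas that hold for each player separately.

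**Network model.** The players' networks are independent and of the following form.

**Definition 2.2** (Wide random network). Let $\xi(r)=\sum_p\xi_pr^p$ have nonnegative coefficients, with $\xi'(0)>0$ and $\xi'(1)<\infty$. A wide random network with kernel $\xi$ is a map

$$F(x)=d^{-1/2}A\phi(x),$$

where $A$ has $k$ rows of independent $\mathcal N(0,1)$ entries and the feature map $\phi$ is independent of $A$. We require:

- **(K0)** $\phi$ is $O(1)$-Lipschitz with high probability, and $\langle\phi(x),\phi(y)\rangle\simeq\xi(\langle x,y\rangle)$ uniformly on the sphere.
- **(K1)**, only when $\chi<1$: $\phi$ is $C^1$, and the uniform approximation persists after differentiating once in $x$, once in $y$, or both, along unit tangent vectors.

With the factor $d^{-1/2}$, the set of reachable outputs has diameter of order one.

**Lemma 2.3** (Multilayer networks). *Fix a depth and scales $s_l>0$, $s_l'\ge0$. Let*

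$$\phi^0(x)=x,\qquad \phi^l(x)=m^{-1/2}\psi\big(s_lW_l\phi^{l-1}(x)+s_l'\mathsf b_l\big)\in\mathbb R^m,$$

*with standard Gaussian weights and biases and $m/(d\log m)\to\infty$. Suppose $\psi$ is Lipschitz and $\mathbb E\psi'(sZ)\neq0$ for all $s>0$. Then the last layer satisfies (K0) for a kernel as in Definition 2.2. If $\psi''$ is continuous and bounded, it also satisfies (K1).*

**The critical ratio.** For a general kernel, put

$$\alpha_0=(1-\sqrt\chi)_+^2,\qquad \alpha_c=\max\Big\{\alpha_0,\ \alpha_0^2\frac{\xi(1)}{\xi'(1)}\Big\},\qquad \bar\alpha=\min\Big\{\alpha,\sqrt{\frac{\alpha\,\xi'(1)}{\xi(1)}}\Big\}.$$

The differences $\alpha-\alpha_c$ and $\bar\alpha-\alpha_0$ have the same sign. If $\xi(0)=0$, then $\xi(1)\le\xi'(1)$ and $\alpha_c=\alpha_0$. The second term in $\alpha_c$ matters only when the outputs have a large offset that does not depend on the input.

**Solution concept.** For $z=(F_i(x_i))_i$, the Nash gap is

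$$\mathrm{Gap}(x)=\sum_i\Big[\ell_i(z)-\min_{|x_i'|=1}\ell_i\big(F_i(x_i'),z_{-i}\big)\Big].$$

## 3 Our Results

For the next three lemmas, assume that every $\chi_i<1$. Assume also that $|V_i(z)|\ge\gamma$ for all $i$ and $z$, where $\gamma\in(0,1]$. We will arrange this with one dummy output.

Fix a noise level $\sigma\in(0,1]$. Given step sizes $\eta_i>0$, set $\tau_i=\eta_i\xi_i'(1)$. Let $\Upsilon(h)$ be the unique solution $v$ of

$$v=-V(h+\tau v),$$

where $\tau$ acts blockwise. This is a strongly monotone problem that does not involve the networks.

Let $\hat h$ have independent blocks $\hat h_i\sim\mathcal N(0,(\xi_i(1)+\sigma^2)I/d_i)$. We choose the step sizes so that

$$\eta_i^2\big(\xi_i'(1)\,\mathbb E|\Upsilon_i(\hat h)|^2+\sigma^2\big)=1\quad\text{for all }i.\tag{1}$$

The *feedback coefficient* $\beta_i$ is defined by

$$\omega_i=-\frac{\mathbb E\langle\hat h_i,\Upsilon_i(\hat h)\rangle}{\xi_i(1)+\sigma^2},\qquad\beta_i=\tau_i\omega_i.$$

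Each player has deterministic symmetric arrays indexed by $r,s\ge0$. Start from $R_{00}=1$ and $R_{0s}=0$ for $s>0$, and define recursively

$$\begin{aligned}\Gamma_{rs}&=\xi(R_{rs})+\sigma^2\mathbf 1_{r=s},& U_{rs}&=\mathbb E\langle\Upsilon_i(\hat h^r),\Upsilon_i(\hat h^s)\rangle,\\ Q_{rs}&=\xi'(R_{rs})U_{rs}+\sigma^2\mathbf 1_{r=s},& R_{r+1,s+1}&=\eta^2Q_{rs}.\end{aligned}\tag{2}$$

Here $(\hat h_i^s)_s$ is centered Gaussian with covariance $\Gamma\otimes I/d_i$, independently across players. The Schur product theorem makes all four arrays positive semidefinite, and (1) gives $R_{ss}=1$. Put $\rho_s=R_{s,s-1}$.

**The dynamics.** Start from any fixed unit vectors $x^0$. With $\pi_s$ the projection orthogonal to $x^s$, iterate

$$\begin{aligned}z^s&=F(x^s)+\sigma\zeta^s,\qquad h^s=z^s-\eta\,\xi'(\rho_s)v^{s-1},\\ v^s&=\Upsilon(h^s),\\ g^s&=\pi_s\big(DF(x^s)^\top v^s+\sigma\tilde\zeta^s\big),\\ \tilde x^{s+1}&=\rho_{s+1}x^s+\eta g^s-\eta^2\xi''(\rho_s)U_{s,s-1}\,\pi_sx^{s-1},\qquad x^{s+1}=\tilde x^{s+1}/|\tilde x^{s+1}|.\end{aligned}\tag{3}$$

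Terms with index $-1$ are zero. The noise vectors are independent with law $\mathcal N(0,I/d)$. Only the second line couples the players, and the coefficients do not depend on the weights.

**Lemma 3.1** (Step sizes and contraction). *Equation (1) has a solution in $[c\gamma,C/\gamma]^N$, for constants $c,C>0$ independent of $\gamma$, $\sigma$ and the dimensions. It satisfies $0\le\beta\le\bar\alpha+o(1)$. If $\beta_i+\chi_i\le\nu<1$ for all $i$, then for $s\ge1$,*

$$(1-\rho_s)+(U_{00}-U_{s,s-1})=O(\nu^{s-1}+\sigma^2).$$

Fix such a $\nu$ and a horizon $T\ge1$, and put $\delta^2=\nu^{T-1}+\sigma^2$. In these lemmas, $O(\cdot)$ hides factors that are polynomial in $1/\gamma$ and independent of $T$, $\sigma$ and the dimensions.

**Lemma 3.2** (Trajectory). *For fixed $r,s$ we have $\langle x^r,x^s\rangle\simeq R_{rs}$, and there is a coupling with $h^s\simeq\hat h^s$. Moreover,*

$$|F(x^T)-h^T-\tau v^T|+|v^T+V(F(x^T))|\le O(\delta)+o(1).$$

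The key lemma describes the linear payoff $H(x)=\langle v^T,F(x)\rangle$ on the whole sphere.

**Lemma 3.3** (Landscape of deviations). *Up to errors $O(\delta)+o(1)$, the following hold for each player.*

1. *$H(x^T)=1/\eta-\omega\xi(1)$.*
2. *Uniformly in $x$,*
$$\eta\big(H(x)-H(x^T)\big)\le-(\alpha_0-\beta)\big(1-\langle x,x^T\rangle\big).$$
3. *For each fixed $r\in(0,1)$, we have $\eta(\max H-H(x^T))\ge\Lambda_\beta(r)$, where*
$$\Lambda_\beta(r)=\frac{r\xi'(r)}{\xi'(1)}-1+(1-r^2)\sqrt{\frac{\xi''(r^2)}{\xi'(1)}}+\beta\,\frac{\xi(1)-\xi(r)}{\xi'(1)}.$$

The last two bounds match near $x^T$, because

$$\lim_{r\uparrow1}\frac{\Lambda_\beta(r)}{1-r}=-1-\chi+2\sqrt\chi+\beta=\beta-\alpha_0.\tag{4}$$

### 3.1 Games Below the Threshold

**Theorem 3.4** (Minimax theorem for random networks). *Suppose Assumption 2.1 holds and $\alpha_i<\alpha_c(\xi_i)$ for every player.*

1. *For each $\epsilon\in(0,1/2)$, the dynamics (3), run with one dummy output per player and suitable $\gamma,\sigma$, satisfy $\mathrm{Gap}(x^T)\le\epsilon$ with high probability at $T=\lceil C\log(1/\epsilon)\rceil$. The constant $C$ depends only on $N$, $L$ and the pairs $(\xi_i,\alpha_i)$.*
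2. *In the two-player zero-sum case, let $\mathcal B_i\subset\mathbb R^{k_i}$ be balls of radius $\sqrt{\xi_i'(1)}$ with independent $\mathcal N(0,\xi_i(1)I/d_i)$ centers. Then*
$$\min_{x_1}\max_{x_2}\mathcal L(F_1(x_1),F_2(x_2))\ \simeq\ \max_{x_2}\min_{x_1}\mathcal L(F_1(x_1),F_2(x_2))\ \simeq\ \mathbb E\min_{\mathcal B_1}\max_{\mathcal B_2}\mathcal L.$$

### 3.2 Games Above the Threshold

Split the output of the first player as $z=(z_0,z')\in\mathbb R\times\mathbb R^{k-1}$.

**Theorem 3.5** (Failure of the minimax theorem). *Let $F$ have $\alpha>\alpha_c$ and $\chi\in(0,1)\cup(1,\infty]$. Let $G$ be a linear random network, so $\phi(y)=y$, with $k-1$ outputs and $16k$ inputs. There are constants $\kappa,M,c>0$ such that, for*

$$\mathcal L(z,u)=-z_0+M\langle z',u\rangle-\frac{M^2}{2\kappa}|u|^2,$$

*with high probability every pair of inputs has Nash gap at least $c$.*

The opponent has $\chi=0$ and $\alpha=1/16$, so it is below its own threshold. The failure is due to $F$ alone. Since the outputs are bounded, the conclusion survives adding $\frac\mu2|z|^2$ for a small fixed $\mu>0$. Thus it also holds for a strongly convex–concave payoff.

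## 4 Conclusion & Future Directions

Random networks act as convex strategy sets up to a definite number of outputs. The formula for this number has two consequences for architecture.

- **Smoothness matters.** A two-layer GeLU network at unit scale supports about $d/20$ outputs. A ReLU network supports no fixed positive fraction of $d$.
- **Curvature accumulates with depth.** Suppose the kernel is the $l$-fold composition of $\xi_1$, with $\xi_1(1)=1$. The chain rule gives $\chi=\chi_1\sum_{j<l}\xi_1'(1)^j$. If $\chi_1>0$ and $\xi_1'(1)\ge1$, the critical ratio reaches zero at a finite depth.

Our results concern approximate equilibria, inputs on a sphere, and payoffs chosen independently of the weights. We do not settle the boundary cases $\alpha=\alpha_c$ and $\chi=1$. The dynamics (3) use a latent resolvent and precomputed momentum. It remains open whether plain alternating gradient descent–ascent reaches the same threshold, and what the threshold is for $\ell_\infty$ constraints or for widths proportional to $d$.

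## A Further Discussion of Prior Work

**Convex images and minimax theorems.** Classical results give convex images for pairs of quadratic forms [10] and for small balls under regular maps [11]. Gidel et al. [9] prove an approximate minimax theorem by realizing mixtures of small networks inside larger ones. In our setting no mixing is available, and the threshold marks where it becomes necessary.

**Random landscapes.** A single output of a wide network is asymptotically a spherical spin glass. For that model, $\chi=1$ is the known boundary of topological trivialization [12, 13]. It is the endpoint $\alpha=0$ of our curve.

The closest work at proportional output dimension is that of Montanari and Subag [14]. They minimize $|F(x)|^2$ for an exactly Gaussian $F$, prove a replica-symmetric lower bound, and attain it algorithmically in part of the parameter range. An equilibrium requires more: the input must also be globally optimal for the payoff linearized at the solution. Lemma 3.3 determines when this holds.

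**Tools.** The dynamics (3) adapt the first phase of the algorithms in [14, 15] to monotone operators. Their analysis uses Bolthausen's conditioning [16], with added noise as in [17]. Applying Gaussian comparison after a message-passing run is the method of [18]. The value formula is a nonlinear, two-player relative of the convex Gaussian min-max theorem [19, 20]. Distant near-maximizers are a known feature of replica symmetry breaking [21, 23], and we prove the version we need. Lemma 2.3 is a uniform form of the kernel limit in [24].

## B Proofs about Wide Random Networks

Let $X$ be a centered Gaussian process on a subset of a ball of radius $O(1)$ in $\mathbb R^n$, where $n=O(d)$. Write $\Delta_X(x,y)=d\,\mathbb E(X(x)-X(y))^2$. Call $X$ *regular* if $d\,\mathbb EX(x)^2\le C$ and $\Delta_X(x,y)\le C|x-y|^2$.

**Fact B.1.** *For regular processes the following hold.*

- *(a) $\mathbb E\sup_{|x-y|\le t}|X(x)-X(y)|\to0$ as $t\to0$, uniformly in $d$.*
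- *(b) $\sup X\simeq\mathbb E\sup X=O(1)$.*
- *(c) If $\Delta_X\le\Delta_Y+o(1)$ uniformly, then $\mathbb E\sup X\le\mathbb E\sup Y+o(1)$.*
- *(d) If $\Delta_X\le\lambda^2|x-y|^2+o(1)$ on a subset of a ball of radius $\varrho$ in $\mathbb R^d$, then $\mathbb E\sup X\le\lambda\varrho+o(1)$.*

*Proof.* Parts (a) and (b) follow from Dudley's bound and Gaussian concentration.

For (c), which is a form of [25], let $e=o(1)$ bound the error. Restrict to a $t$-net of size $(C/t)^n$ and add independent $\mathcal N(0,e/d)$ variables to $Y$. The Sudakov–Fernique inequality now applies, and the added variables cost $O(\sqrt{e\log(C/t)})$. Let $d\to\infty$ and then $t\to0$, using (a).

For (d), apply (c) with $Y$ linear. ∎

Applying (b) to $\langle u,F(x)\rangle$ over unit vectors $u,x$ gives

$$\sup_x|F(x)|\le C\quad\text{with high probability}.\tag{5}$$

**Proof of Lemma 2.3.** With high probability $\|W_l\|\le3\sqrt m$ for all $l$. Then $\phi$ is $O(1)$-Lipschitz, and in the smooth case $D\phi$ is $O(\sqrt m)$-Lipschitz.

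Fix $x,y$ and unit tangent vectors $u,u'$. Let $M^l$ be the Gram matrix of

$$\phi^l(x),\quad\phi^l(y),\quad D\phi^l(x)u,\quad D\phi^l(y)u'.$$

In the nonsmooth case keep only the first two vectors. Given the earlier layers, $M^l$ is an average of $m$ independent matrices with subexponential entries. Their mean is a continuous function $\mathcal G_l(M^{l-1})$. By Bernstein's inequality and induction, $M^l$ is within $t$ of $\mathcal G_l\circ\dots\circ\mathcal G_1(M^0)$ except with probability $Ce^{-c(t)m}$.

Replace each layer by its infinite-width version, an $L^2$-valued map built from an isonormal Gaussian process. Its Gram matrices obey the mean recursion exactly. So the limit consists of a kernel $\xi(\langle x,y\rangle)$ and its directional derivatives.

By Mehler's formula, $\xi$ is a composition of power series with nonnegative coefficients. Each has finite derivative at $1$ because $\psi$ is Lipschitz. Each has a positive linear coefficient because $\mathbb E\psi'(sZ)\ne0$.

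Finally, take a union bound over a $1/m$-net of quadruples $(x,y,u,u')$, of size $e^{O(d\log m)}$. The Lipschitz bounds extend the estimate off the net. ∎

## C Proofs about the Dynamics

### C.1 Proof of Lemma 3.1

The map $z\mapsto V(z)+\tau^{-1}(z-h)$ is continuous and strongly monotone. Hence $\Upsilon$ is well defined and continuous in $(h,\tau)$. For $v=\Upsilon(h)$ and $v'=\Upsilon(h')$, monotonicity gives

$$\sum_i\tau_i|v_i-v_i'|^2\le-\langle v-v',h-h'\rangle.\tag{6}$$

In particular, $\Upsilon$ is $(1/\min_i\tau_i)$-Lipschitz. Monotonicity between $h+\tau v$ and $h$, followed by Cauchy–Schwarz, gives

$$\sum_i\tau_i|v_i|^2\le\sum_i\tau_i|V_i(h)|^2.\tag{7}$$

**Step sizes.** Consider the box $[c\gamma,C/\gamma]^N$. On the face $\eta_i=C/\gamma$, the left side of (1) is at least $1$ for large $C$, since $|\Upsilon_i|\ge\gamma$. On the face $\eta_i=c\gamma$, (7) bounds it by

$$c\gamma\,\max_j\tau_j\,\mathbb E|V(\hat h)|^2+c^2,$$

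which is below $1$ for small $c$. The Poincaré–Miranda theorem gives a solution.

**Feedback.** Gaussian integration by parts gives $\omega_i=-d_i^{-1}\mathbb E\operatorname{tr}D_i\Upsilon_i(\hat h)$. If $h-h'$ is supported on block $i$, then (6) implies

$$0\le-\langle v_i-v_i',h_i-h_i'\rangle\le|h_i-h_i'|^2/\tau_i.$$

Therefore $0\le\beta\le k/d$. Also $\tau^2U_{00}\le\xi'(1)$ by (1). Cauchy–Schwarz in the definition of $\omega$ then gives $\beta^2\le(k/d)\xi'(1)/\xi(1)$.

**Contraction.** Regressing $\hat h_i^s$ on $\hat h^r$ gives

$$\mathbb E\langle\Upsilon_i(\hat h^r),\hat h_i^s\rangle=-\omega\Gamma_{rs}.\tag{8}$$

Put $e_s=U_{00}-U_{s,s-1}=\frac12\mathbb E|\Upsilon_i(\hat h^s)-\Upsilon_i(\hat h^{s-1})|^2$. By (1) and (2),

$$\begin{aligned}1-\rho_{s+1}&=\eta^2\big[(\xi'(1)-\xi'(\rho_s))U_{00}+\xi'(\rho_s)e_s+\sigma^2\big]\\&\le\chi(1-\rho_s)+\eta\tau e_s+\eta^2\sigma^2.\end{aligned}$$

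By (6) and (8),

$$\sum_i\tau_ie_{i,s}\le\sum_i\omega_i\big(\xi_i(1)-\xi_i(\rho_{i,s})+\sigma^2\big)\le\sum_i\beta_i\frac{1-\rho_{i,s}}{\eta_i}+O(\sigma^2).\tag{9}$$

Thus the potential $P_s=\sum_i(1-\rho_{i,s})/\eta_i$ satisfies $P_{s+1}\le\nu P_s+O(\sigma^2)$. Iterating this and using (9) proves the lemma. ∎

### C.2 Proof of Lemma 3.2

*The momentum terms in (3) are chosen so that the conditional mean of $F$ has a closed form. We verify that form and then use it to predict the next observation.*

**Conditioning.** Condition on the feature maps. Each of $z^s$ and $g^s$ is a noisy linear observation of the last layer, chosen as a function of earlier observations. Hence the networks remain conditionally independent and Gaussian. Their conditional laws can be computed as if all $(x^s,v^s)$ were fixed.

For fixed queries, the limiting kernel, and vectors $e\perp x^s$ and $e'\perp x^r$, we have

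$$\begin{aligned}d\,\mathbb E[F(x)F(y)^\top]&=\xi(\langle x,y\rangle)I,\\ d\,\mathbb E[F(x)\langle g^s,e\rangle]&=\xi'(\langle x,x^s\rangle)\langle x,e\rangle v^s,\\ d\,\mathbb E[\langle g^r,e'\rangle\langle g^s,e\rangle]&=\langle v^r,v^s\rangle\big[\xi'(q)\langle e',e\rangle+\xi''(q)\langle e',x^s\rangle\langle x^r,e\rangle\big]+\sigma^2\mathbf 1_{r=s}\langle e',e\rangle,\end{aligned}\tag{10}$$

where $q=\langle x^r,x^s\rangle$.

After multiplication by $d$, the covariance operator of the observations is bounded and is at least $\sigma^2I$. By (K0) and (K1), it differs by $o(1)$ in operator norm from the one computed with $\xi$. The same holds for cross-covariances with $F(x)$, uniformly in $x$. So we may use (10) to compute conditional means, and $d$ times conditional covariances, with error $o(1)$.

**Induction hypothesis.** Suppose we have observed $z^s$ for $s\le n$ and $g^s$ for $s<n'$, where $n'\in\{n,n+1\}$. Assume that $h^s\simeq\hat h^s$ for $s\le n$. Assume also that $\tilde x^s\simeq x^s$ for $1\le s\le n'$, and that $\langle x^r,x^s\rangle\simeq R_{rs}$ for $r,s\le n'$. This is immediate for $n=n'=0$.

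Since $\Upsilon$ is Lipschitz, the Gaussian Poincaré inequality and (8) give, for $r,s\le n$,

$$\langle v^r,v^s\rangle\simeq U_{rs},\qquad\langle v^r,h^s\rangle\simeq-\omega\Gamma_{rs}.$$

**The conditional mean.** Let $E=\operatorname{span}(x^0,\dots,x^{n'})$. For $s<n'$, define $w^s\in E$ by

$$\langle w^s,x^r\rangle=\eta\mathbf 1_{r=s+1}.$$

For $s\le n$, put $a^s=\sum_{r\le n}(\Gamma^{-1})_{sr}h^r$. Inverses always refer to the indices observed so far. These vectors are bounded, since $\Gamma\succeq\sigma^2I$ and $Q\succeq\sigma^2I$. They satisfy

$$w^s\perp x^s,\qquad\langle v^r,a^s\rangle\simeq-\omega\mathbf 1_{r=s},\qquad\sum_{s<n'}Q_{rs}w^s\simeq x^{r+1}/\eta\quad(r<n').$$

The last identity follows by taking inner products with $x^0,\dots,x^{n'}$.

We claim that the conditional mean of $F$ is uniformly within $o(1)$ of

$$\bar F(x)=\sum_{s\le n}\xi(\langle x,x^s\rangle)a^s+\sum_{s<n'}\xi'(\langle x,x^s\rangle)\langle x,w^s\rangle v^s,$$

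and that the same holds for tangential derivatives. For $r\le n$,

$$\langle v^r,\bar F(x)\rangle\simeq-\omega\xi(\langle x,x^r\rangle)+\sum_{s<n'}\xi'(\langle x,x^s\rangle)U_{rs}\langle x,w^s\rangle,\tag{11}$$

uniformly in $x$ and together with its gradient. Evaluating at the queries gives

$$\bar F(x^r)\simeq\sum_{s\le n}\xi(R_{rs})a^s+\eta\xi'(\rho_r)v^{r-1}\qquad(r\le n'),\tag{12}$$

$$\pi_rD\bar F(x^r)^\top v^r\simeq\pi_r\Big[\sum_{s<n'}\xi'(R_{rs})U_{rs}w^s+\eta\xi''(\rho_r)U_{r,r-1}x^{r-1}\Big]\qquad(r\le n).\tag{13}$$

Comparing with (3), we obtain for every observed index

$$\bar F(x^r)+\sigma^2a^r\simeq z^r,\qquad\pi_rD\bar F(x^r)^\top v^r+\sigma^2w^r\simeq g^r.$$

By (10), these are the normal equations of Gaussian regression with coefficients $(a^s,w^s)$. Their inverse has norm at most $\sigma^{-2}$, which proves the claim.

**Backward step** ($n'=n$). Put $\bar x=\eta\sum_{s<n}Q_{ns}w^s\in E$. Then $\langle\bar x,x^r\rangle=R_{n+1,r}$ for all $r\le n$. By (3) and (13), the conditional mean of $\tilde x^{n+1}$ is, up to $o(1)$,

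$$\rho_{n+1}x^n+\pi_n\bar x=\bar x.$$

By (10), the $E^\perp$ components of $g^0,\dots,g^n$ have covariance $Q\otimes I/d$ and are uncorrelated with the remaining observations. So the fluctuation of $\tilde x^{n+1}$ in $E^\perp$ has squared norm $\eta^2$ times the last Schur complement of $(Q_{rs})_{r,s\le n}$, up to $o(1)$. By (2), this is $1-|\bar x|^2+o(1)$.

The fluctuation inside $E$ is $o(1)$, because $E$ has bounded dimension. Hence $|\tilde x^{n+1}|\simeq1$ and the new overlaps are as claimed.

**Forward step** ($n'=n+1$). By (3) and (12), the conditional mean of $h^{n+1}$ is $\sum_{s\le n}\Gamma_{n+1,s}a^s+o(1)$. This agrees up to $o(1)$ with the regression of $\hat h^{n+1}$ on its past.

Output directions orthogonal to $v^0,\dots,v^n$ have been observed only through $z^0,\dots,z^n$. On these directions, $d$ times the conditional covariance is a scalar. It equals the last Schur complement of $(\Gamma_{rs})_{r,s\le n+1}$ up to $o(1)$. The remaining directions are bounded in number and contribute $o(1)$.

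Generating $\hat h^{n+1}$ from the same Gaussian innovation gives $h^{n+1}\simeq\hat h^{n+1}$. This completes the induction.

**Stationarity.** Lemma 3.1 gives $|v^T-v^{T-1}|\le O(\delta)+o(1)$ and $\eta\xi'(\rho_T)=\tau+O(\delta)$. Substitute these into

$$F(x^T)=h^T+\eta\xi'(\rho_T)v^{T-1}-\sigma\zeta^T.$$

The last claim of the lemma follows, since $v^T=-V(h^T+\tau v^T)$ and $V$ is Lipschitz. ∎

## D Proofs for Games Below the Threshold

### D.1 Proof of Lemma 3.3

*A deviation has an explored part, whose payoff we know, and an unexplored part, whose best payoff we can bound. The two contributions add up to an inner product of unit vectors.*

Condition on the run through $g^T$, so that $E=\operatorname{span}(x^0,\dots,x^{T+1})$. Write $x=p+e$ with $p\in E$ and $e\perp E$. Put $r=\langle x,x^T\rangle$ and

$$u_s=\xi'(\langle p,x^s\rangle)U_{Ts},\qquad b(p)=\eta\sum_{s\le T}u_sw^s.$$

By (11), the conditional mean $\bar H$ of $H$ satisfies, uniformly in $x$,

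$$\eta\bar H(x)\simeq\langle p,b\rangle-\beta\,\frac{\xi(r)}{\xi'(1)}.\tag{14}$$

The definition of $w^s$ gives $\langle b,x^{s+1}\rangle=\eta^2u_s$ and $|b|^2\simeq\eta^2u^\top Q^{-1}u$.

The kernel $\langle v,v'\rangle\xi'(\langle x,x'\rangle)$ is positive semidefinite for $x,x'$ in the unit ball. Apply this to the points $(v^s,x^s)$ and $(v^T,p)$, and take a Schur complement. This gives

$$|b|^2\le\eta^2U_{00}\,\xi'(|p|^2)+o(1)\le1+o(1).\tag{15}$$

At a cost of $o(1)$, we may assume $|b|\le1$.

**Part 1.** At $x=x^T$ we have $\langle p,b\rangle=\eta^2u_{T-1}\simeq\rho_{T+1}=1-O(\delta)$. The conditional variance of $H(x^T)$ is $O(1/d)$. So (14) gives the claim.

**The unexplored field.** Fix $p$ and consider $X=\eta(H-\bar H)$ on the slice $\{p+e:|e|^2=1-|p|^2\}$. This process is regular, since conditioning reduces variances.

By (10), the covariances of $H(p+e)$ with the $z^s$, and with the $E$ components of the $g^s$, do not depend on $e$. Its covariance with the $E^\perp$ component of $g^s$ is $u_se/d$. Those components have covariance $Q\otimes I/d$. Therefore, for $x=p+e$ and $x'=p+e'$,

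$$\Delta_X(x,x')\simeq2\eta^2U_{00}\big(\xi(1)-\xi(\langle x,x'\rangle)\big)-|b|^2|e-e'|^2.\tag{16}$$

**Part 2.** We have $2(\xi(1)-\xi(\langle x,x'\rangle))\le\xi'(1)|e-e'|^2$. With (1), this bounds (16) by $(1-|b|^2)|e-e'|^2+o(1)$. Fact B.1(b),(d) and (14) give

$$\eta H(x)\le\langle p,b\rangle+\sqrt{1-|p|^2}\sqrt{1-|b|^2}-\beta\,\frac{\xi(r)}{\xi'(1)}+o(1)\tag{17}$$

on the slice. The right side is uniformly continuous in $p$, and $E$ has bounded dimension. A finite net of slices and Fact B.1(a) therefore make (17) uniform on the sphere.

The first two terms on the right of (17) equal $\langle P,B\rangle$ for the unit vectors

$$P=\big(p,\sqrt{1-|p|^2}\big),\qquad B=\big(b,\sqrt{1-|b|^2}\big)$$

in $E\oplus\mathbb R$. We have $|P-x^T|^2=2(1-r)$. By (1),

$$|B-x^{T+1}|^2\simeq2\big(1-\eta^2U_{00}\xi'(r)\big)\le2\chi(1-r)+2\eta^2\sigma^2.$$

Also $|x^{T+1}-x^T|\le O(\delta)+o(1)$. The triangle inequality yields

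$$|P-B|\ge(1-\sqrt\chi)\sqrt{2(1-r)}-O(\delta)-o(1).$$

Hence

$$\langle P,B\rangle=1-\tfrac12|P-B|^2\le1-\alpha_0(1-r)+O(\delta)+o(1).$$

Insert this into (17), subtract part 1, and use $\xi(1)-\xi(r)\le\xi'(1)(1-r)$.

**Part 3.** Take $p=rx^T$. Then

$$\langle p,b\rangle\simeq r\eta^2\xi'(r\rho_T)U_{T,T-1}=\frac{r\xi'(r)}{\xi'(1)}+O(\delta).$$

In (16), expand

$$\xi(1)-\xi(\langle x,x'\rangle)=\sum_{j\ge1}\frac{\xi^{(j)}(r^2)}{j!}\big(|e|^{2j}-\langle e,e'\rangle^j\big).$$

Every term is nonnegative. By (15), the term $j=1$ absorbs the subtraction in (16). Keeping only $j=2$ gives

$$\Delta_X(x,x')\ge\eta^2U_{00}\,\xi''(r^2)\big(|e|^4-\langle e,e'\rangle^2\big)-o(1).$$

The main term is the increment function of $\frac12\eta\sqrt{U_{00}\xi''(r^2)}\;e^\top We$, where $W$ is a GOE matrix on $E^\perp$ with off-diagonal variance $1/d$. Its top eigenvalue tends to $2$. By Fact B.1(b),(c) and (1),

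$$\sup X\ge(1-r^2)\sqrt{\xi''(r^2)/\xi'(1)}-O(\delta)-o(1).$$

Adding (14) and subtracting part 1 finishes the proof. ∎

### D.2 Proof of Theorem 3.4

**Part 1.** Append an independent Gaussian row to the last layer of each network. Subtract $\gamma$ times the new output from that player's loss. The new game is monotone and has $|V_i|\ge\gamma$. By (5), each loss changes by at most $C\gamma$, uniformly in the inputs. Choose $\gamma$ to be a small constant multiple of $\epsilon$.

Since $\alpha<\alpha_c$, we have $\chi<1$ and $\bar\alpha<\alpha_0\le1-\chi$. By Lemma 3.1, in large dimension $\beta\le\alpha_0$ and $\beta+\chi\le\nu$ for every player. Here $\nu<1$ depends only on the kernels and aspect ratios.

Let $z=F(x^T)$. Convexity, Lemma 3.2, (5) and Lemma 3.3(2) give, uniformly in $x$,

$$\begin{aligned}\ell_i(z)-\ell_i(F_i(x),z_{-i})&\le\langle-V_i(z),F_i(x)-z_i\rangle\\&\le H_i(x)-H_i(x_i^T)+O(\delta)+o(1)\\&\le O(\delta)+o(1).\end{aligned}$$

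The hidden factor is polynomial in $1/\epsilon$. So it suffices to take $\sigma$ polynomially small in $\epsilon$ and $T=\lceil C\log(1/\epsilon)\rceil$.

**Part 2.** By (1), $\tau_i|v_i^T|=\sqrt{\xi_i'(1)}+O(\delta)+o(1)$. By Lemma 3.2, $z_i$ is therefore within $O(\delta)+o(1)$ of

$$\hat h_i^T+\sqrt{\xi_i'(1)}\,\frac{v_i^T}{|v_i^T|}.$$

This point maximizes $\langle v_i^T,\cdot\rangle$ on the ball of radius $\sqrt{\xi_i'(1)}$ around $\hat h_i^T$. By the same convexity inequality, these points form an approximate saddle point of the game on the two balls.

Delete the dummy coordinates and rescale the centers to remove $\sigma^2$ from their variances. The balls become $\mathcal B_1$ and $\mathcal B_2$. Consequently $\mathcal L(z)$ is within $C\epsilon+o(1)$ of $\min_{\mathcal B_1}\max_{\mathcal B_2}\mathcal L$. By part 1, it is also within $\epsilon$ of both values of the neural game.

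The value on the balls is locally Lipschitz in their centers, with a constant that grows at most linearly. It concentrates by the Gaussian Poincaré inequality. Since $\epsilon$ is arbitrary, the claim follows. ∎

## E Proofs for Games Above the Threshold

Write $F=(F_0,F')$ and set

$$f(z)=z_0-\frac\kappa2|z'|^2.$$

We will find $\kappa,c>0$ such that, with high probability,

$$\max_{z\in\operatorname{conv}F(\mathbb S^{d-1})}f(z)\ \ge\ \max_xf(F(x))+c.\tag{18}$$

**Why (18) implies Theorem 3.5.** With high probability, the matrix defining $G$ has least singular value at least $1/2$. It has a nontrivial kernel, so its image of the sphere contains the ball of radius $1/2$.

The unconstrained maximizer of $\mathcal L(z,\cdot)$ is $\kappa z'/M$, with value $-f(z)$. By (5), for large $M$ this maximizer is reachable for every $z=F(x)$. Hence

$$\max_{y'}\mathcal L(F(x),G(y'))=-f(F(x)).$$

Since $\mathcal L$ is affine in $z$, every $z$ in the convex hull satisfies

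$$\min_{x'}\mathcal L(F(x'),G(y))\le\mathcal L(z,G(y))\le-f(z).$$

Subtracting and using (18) shows that every pair has gap at least $c$.

### E.1 A bound for single inputs

Let $\mathcal E(\xi)$ be the limiting expected maximum of the Gaussian field on $\mathbb S^{d-1}$ with covariance $\xi(\langle x,y\rangle)/d$.

**Fact E.1** (Ground-state formula [21, 22]). *The limit exists, and*

$$\mathcal E(\xi)=\inf_\varphi\mathcal P(\xi,\varphi),\qquad\mathcal P(\xi,\varphi)=\frac12\Big[\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big],$$

*where $\varphi$ ranges over positive, nonincreasing, concave functions on $[0,1]$.*

The cited theorems cover polynomial $\xi$, the linear term being an external field by rotation invariance. The formula extends to our kernels by truncation. If $\xi_{\le n}$ is the degree-$n$ truncation, Fact B.1(d) shows that the expected maximum changes by at most $\sqrt{(\xi-\xi_{\le n})'(1)}+o(1)$. The functional changes by at most $\varphi(0)(\xi-\xi_{\le n})'(1)$. Finally, $\varphi(0)$ is bounded on near-minimizers because $\xi'(0)>0$.

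By Fact B.1, $\max F_0\simeq\mathcal E(\xi)\le\sqrt{\xi'(1)}$.

**Lemma E.2.** *For every $\varrho>0$,*

$$\max_xf(F(x))\le\sqrt{1+\varrho^2}\,\mathcal E(\xi)-\varrho\sqrt{\alpha\xi(1)}+\frac{\varrho^2}{2\kappa}+o(1).$$

*Proof.* We have

$$f(z)\le z_0+\min_{|w|=\varrho}\langle w,z'\rangle+\frac{\varrho^2}{2\kappa}.$$

Condition on $\phi$ and $F_0$, and let $\mathsf g_0,\mathsf g,\mathsf g'$ be independent standard Gaussians of the appropriate sizes. Gordon's inequality [19, 20] states that the expectation of

$$\max_x\min_{|w|=\varrho}\Big[F_0(x)+\langle w,F'(x)\rangle+\frac{\varrho|\phi(x)|\mathsf g_0}{\sqrt d}\Big]$$

is at most that of

$$\max_x\min_{|w|=\varrho}\Big[F_0(x)+\frac{\varrho\langle\mathsf g,\phi(x)\rangle+|\phi(x)|\langle\mathsf g',w\rangle}{\sqrt d}\Big].$$

The term with $\mathsf g_0$ is $o(1)$. The minimum over $w$ in the second expression contributes $-\varrho\sqrt{\alpha\xi(1)}+o(1)$, uniformly in $x$. After averaging over $F_0$, the remaining field has the law of $\sqrt{1+\varrho^2}\,F_0$. Gaussian concentration finishes the proof. ∎

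### E.2 Proof of (18) for $0<\chi<1$

*We tune $\kappa$ so that the dynamics still converge, and find the best single input, although the feedback exceeds the stability margin.*

Both $\bar\alpha$ and $1-\chi$ exceed $\alpha_0$. Choose $\beta_*\in(\alpha_0,\min\{\bar\alpha,1-\chi\})$ and put $t_*=\beta_*/\alpha$. Then $t_*<1$ and $\alpha t_*^2\xi(1)<\xi'(1)$. Define $\eta_*>0$, $\tau_*$ and $\kappa$ by

$$\eta_*^2\xi'(1)+\frac{\alpha t_*^2\xi(1)}{\xi'(1)}=1,\qquad\tau_*=\eta_*\xi'(1),\qquad\frac{\kappa\tau_*}{1+\kappa\tau_*}=t_*.\tag{19}$$

Run (3) for one player with loss $-f$, so that $\gamma=1$. Here

$$\Upsilon(h)=(1,-th'/\tau),\qquad t=\frac{\kappa\tau}{1+\kappa\tau},\qquad\beta=t\,\frac{k-1}d.$$

Equation (1) becomes

$$\eta^2(\xi'(1)+\sigma^2)+t^2\,\frac{k-1}d\,\frac{\xi(1)+\sigma^2}{\xi'(1)}=1.$$

Its left side is strictly increasing in $\eta$. Write $o_*(1)$ for errors that vanish as $d\to\infty$, then $T\to\infty$, then $\sigma\to0$. We get $\eta=\eta_*+o_*(1)$ and $\beta=\beta_*+o_*(1)$. Since $\beta_*+\chi<1$, Lemmas 3.2 and 3.3 apply.

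Let $z=F(x^T)$ and $\varrho=t_*\sqrt{\alpha\xi(1)}/\tau_*$. By Lemma 3.2,

$$\nabla f(z)=v^T+o_*(1),\qquad\kappa|z'|=\varrho+o_*(1).$$

Use the identity $f(z)=\langle\nabla f(z),z\rangle+\frac\kappa2|z'|^2$, followed by Lemma 3.3(1) and (19). This gives

$$f(z)=\sqrt{(1+\varrho^2)\xi'(1)}-\varrho\sqrt{\alpha\xi(1)}+\frac{\varrho^2}{2\kappa}+o_*(1).$$

By Lemma E.2, $f(z)\ge\max_xf(F(x))-o_*(1)$.

By (4), some fixed $r$ has $\Lambda_{\beta_*}(r)>0$. Lemma 3.3(3) then gives an input $x'$ with

$$\langle\nabla f(z),F(x')-z\rangle\ge c'-o_*(1),$$

where $c'>0$ does not depend on $T$ or $\sigma$. By (5), for $\lambda\in[0,1]$,

$$f\big((1-\lambda)z+\lambda F(x')\big)\ge f(z)+\lambda c'-C\lambda^2-o_*(1).$$

A small fixed $\lambda$ proves (18). ∎

### E.3 Proof of (18) for $\chi>1$

*Only (K0) is used here, so the argument covers ReLU networks.*

**Lemma E.3.** *If $\chi>1$, there is $c_0>0$ such that, with high probability, some inputs $x,x'$ satisfy*

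$$\langle x,x'\rangle\le1-c_0,\qquad F_0(x)+F_0(x')\ge2\mathcal E(\xi)-o(1).$$

*Proof.* Apply Fact B.1(b),(c) to the process indexed by such pairs. It then suffices to treat a field $Y$ with covariance exactly $\xi/d$.

**Step 1: $\mathcal E(\xi)<\sqrt{\xi'(1)}$.** Since $\chi>1$, we have $\xi''>\xi'(1)$ on some interval $(q_1,1)$. Consider

$$\varphi(q)=\xi'(1)^{-1/2}-t(q-q_1)_+.$$

At $t=0$, the functional $\mathcal P(\xi,\varphi)$ equals $\sqrt{\xi'(1)}$. Its derivative in $t$ there is

$$-\frac12\int_0^1\big(\xi''(q)-\xi'(1)\big)(q-q_1)_+\,dq<0.$$

**Step 2: two perturbations have different effects.** We claim that, for some $c_1>0$ and all small $s>0$,

$$\mathcal E(\xi+sr)-\mathcal E(\xi+sr^2/2)\ge c_1s.\tag{20}$$

Let $\varphi_s$ be within $s^2$ of optimal for $\xi+sr$. The left side of (20) is at least

$$\frac s2\Big(\varphi_s(0)-\int_0^1\varphi_s\Big)-s^2.$$

Suppose the bracket tends to zero along a sequence $s\to0$. The values $\varphi_s(0)$ are bounded above and away from zero, because $2\mathcal P\ge\xi'(0)\varphi(0)+1/\varphi(0)$. By monotonicity, a subsequence of $\varphi_s$ converges on $[0,1)$ to a constant $l>0$. Fatou's lemma gives

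$$\mathcal E(\xi)=\lim_{s\to0}\mathcal E(\xi+sr)\ge\tfrac12\big(\xi'(1)l+1/l\big)\ge\sqrt{\xi'(1)}.$$

This contradicts Step 1 and proves (20).

**Step 3: interpolation.** Let $Y_1,Y_2$ be independent fields with kernels $r$ and $r^2/2$. For $u\in[0,1]$, put

$$Y^u=Y+\sqrt s\,\big(\sqrt u\,Y_1+\sqrt{1-u}\,Y_2\big).$$

On a $t$-net $\mathcal X$ of the sphere, of size at most $(3/t)^d$, define

$$\Phi(u)=\frac1{\lambda d}\,\mathbb E\log\sum_{x\in\mathcal X}e^{\lambda dY^u(x)}.$$

For fixed $s$, choose $t$ small and then $\lambda$ large, both independent of $d$. By Fact B.1(a) and (20), $\Phi(1)-\Phi(0)\ge c_1s/2$ for large $d$.

Draw $x,x'$ independently from $\mathcal X$ with weights proportional to $e^{\lambda dY^u}$, and put $q=\langle x,x'\rangle$. Let $\mathbb E_u$ average over these draws and the fields. Gaussian integration by parts gives

$$\Phi'(u)=\frac{\lambda s}4\,\mathbb E_u(1-q)^2,$$

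$$\mathbb E_uY(x)=\lambda\,\mathbb E_u[\xi(1)-\xi(q)]\ge\lambda\xi'(0)\,\mathbb E_u(1-q).$$

Hence, for some $u$,

$$\lambda\mathbb E_u(1-q)^2\ge2c_1,\qquad\lambda\mathbb E_u(1-q)\le C_1,$$

where $C_1$ depends only on $\xi$. Set $c_0=c_1/C_1$. Since $(1-q)^2\le c_0(1-q)+4\cdot\mathbf 1_{1-q>c_0}$, we obtain

$$\mathbb P_u(1-q>c_0)\ge\frac{c_1}{4\lambda}.$$

Except with probability $2e^{-d}$, both samples have $Y^u$-value within $(\log(3/t)+1)/\lambda$ of the maximum on $\mathcal X$. Also $\sup|Y^u-Y|\le C\sqrt s$ with high probability. For $t$ small enough and $\lambda$ large enough, it follows that

$$\max_{\langle x,x'\rangle\le1-c_0}\big[Y(x)+Y(x')\big]\ge2\mathcal E(\xi)-C\sqrt s$$

with probability bounded away from zero as $d\to\infty$. By Fact B.1(b), the bound holds with high probability up to $o(1)$. The constant $c_0$ does not depend on $s$, so we may let $s\to0$. ∎

Choose $x,x'$ as in Lemma E.3, using only $\phi$ and $F_0$. Let $z=\frac12(F(x)+F(x'))$. Given $\phi$, the other outputs are independent of this choice. Therefore

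$$|z'|^2\simeq\frac\alpha2\big(\xi(1)+\xi(\langle x,x'\rangle)\big)\le\alpha\xi(1)-\frac\alpha2\xi'(0)c_0,$$

and so

$$f(z)\ge\mathcal E(\xi)-\frac\kappa2\alpha\xi(1)+\frac\kappa4\alpha\xi'(0)c_0-o(1).$$

On the other hand, Lemma E.2 with $\varrho=\kappa\sqrt{\alpha\xi(1)}$ gives

$$\max_xf(F(x))\le\mathcal E(\xi)-\frac\kappa2\alpha\xi(1)+\frac{\kappa^2}2\alpha\xi(1)\mathcal E(\xi)+o(1).$$

Since $\alpha>0$, a small fixed $\kappa$ proves (18). This completes the proof of Theorem 3.5. ∎
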